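# Beyond Second Order: Free-Vertex Piecewise Linear Approximation of Saddle Functions in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous piecewise linear (PL) function on a triangulation of $[0,1]^d$ with $n$ vertices has $O(n)$ real parameters. On uniform triangulations it approximates a $C^2$ function with error $O(n^{-2/d})$. We determine when a free choice of triangulation improves this rate, for scalar functions, $d\ge4$, and the $L_p$ norm with $1\le p<\infty$. For a $C^2$ function, the best error is $o(n^{-2/d})$ exactly when the Hessian is nowhere definite. For a $C^3$ function with everywhere indefinite Hessian, the exponent itself improves. If its Hessian has at least $q$ eigenvalues of each sign everywhere, the error is $O(n^{-s/d})$, where $s\to3$ as $q\to\infty$ with $p$ fixed. Thus PL functions approach the order of piecewise quadratics. In the worst case over $C^3$ balls, the limit $3$ is optimal and cannot be approached with $q$ bounded. The saving is in vertices, not in simplices.

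## 1 Introduction

This paper shows that moving and reconnecting the vertices of a continuous piecewise linear (PL) function can raise its order of approximation for smooth targets. We say that an approximation in $d$ variables has *order* $s$ if its error with $n$ vertices is $O(n^{-s/d})$. Uniform triangulations give order two.

The question comes from the work of Groff, Khargonekar and Koditschek on the `minvar` algorithm [9]. They describe a PL function by its vertices, its values there, and a combinatorial structure. They adapt all three in their experiments and report the error against the number of vertices. Among their motivations is Barron's discovery [3] that nonlinear parameterizations can improve approximation rates in high dimension. This suggests asking whether their own family has that property for smooth functions, or whether its freedom only improves constants.

Earlier work points toward the second answer. The theory of optimal anisotropic meshes, developed by Nadler [13], Chen, Sun and Xu [5], and Mirebeau [12], counts simplices. In that measure a nondegenerate Hessian leads to order two, whatever the signs of its eigenvalues. Planar saddles have been studied closely [14, 2, 4], but in the plane the numbers of vertices and triangles are comparable. Vertices are counted in the approximation of smooth convex bodies [10, 8], where the order is again two.

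We show that saddles in dimension $d\ge4$ behave differently. For scalar functions on the cube, with the error measured in $L_p$, $1\le p<\infty$, we prove the following.

- A $C^2$ function has best error $o(n^{-2/d})$ if and only if its Hessian is nowhere definite.
- A $C^3$ function with everywhere indefinite Hessian has best error $O(n^{-2/(d-1/15)})$.
- For every $s<3$ there is $q_0(s,p)$ such that order $s$ holds for every $C^3$ function whose Hessian has at least $q_0$ eigenvalues of each sign everywhere.
- With $q$ negative and $d-q\ge q$ positive eigenvalues, the worst-case order over a $C^3$ ball is at most $3-3/(2q+3)$.

Two classical ideas underlie the construction. Joins of finely divided sets of low dimension have far more simplices than vertices, as is familiar from Delaunay triangulations [1]. Between orthogonal sets, squared distance is a sum of one function of each endpoint, as in the Lenz configuration for unit distances [7]. We use the second fact to tilt a join until the target is almost affine on all its simplices at once.

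Section 2 fixes definitions and Section 3 describes the construction. Section 4 states and proves the results. Section 5 gives an explicit example, and the appendix collects the geometric tools.

## 2 Triangulations and Approximation Error

The letters $C,c$ denote positive constants. They may depend on the dimension, the norm and the target, but never on a mesh parameter.

### 2.1 Piecewise linear approximation

Let $D=[0,1]^d$ and $1\le p<\infty$. A *triangulation* of a polytope is a finite geometric simplicial complex whose union is that polytope. Define
$$\sigma_n(f)_p=\inf\|f-g\|_{L_p(D)},$$
where $g$ ranges over continuous functions that are affine on each simplex of some triangulation of $D$ with at most $n$ vertices. All our upper bounds use the interpolant $I_{\mathcal T}f$ at the vertices of a triangulation $\mathcal T$.

For $f\in C^2(D)$, write $Q_z(e)=\frac12e^T\nabla^2f(z)e$. The *saddle index* of a quadratic form is the smaller of its numbers of positive and negative eigenvalues. Zero eigenvalues are allowed. For $0<\alpha\le1$, the space $C^{2,\alpha}$ consists of functions with $\alpha$-Hölder second derivatives. In particular $C^3\subset C^{2,1}$.

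A function is *$\epsilon$-flat* on a convex set if it is uniformly within $\epsilon$ of an affine function there. Its interpolation error on any simplex inside that set is then at most $2\epsilon$. For a quadratic form $Q$ on a simplex with vertices $z_i$, the error at barycentric coordinates $t_i$ is
$$IQ-Q=\sum_{i<j}t_it_j\,Q(z_i-z_j).\tag{1}$$
So long edges do no harm if $Q$ nearly vanishes on them.

### 2.2 Regular subdivisions

A subdivision of a polytope is *regular* if its cells are the maximal domains on which some convex PL function is affine. We use the following standard facts [6, Chapter 2].

- Intersecting a regular subdivision with a smaller polytope gives a regular subdivision.
- The subdivision by finitely many hyperplanes is regular.
- The lower convex envelope of heights on a finite set $V$ defines a regular subdivision of $\operatorname{conv}V$ with vertices in $V$.
- A regular subdivision can be refined to a regular triangulation without new vertices.

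For a quadratic form $Q$, let $E_n(Q)$ be the infimum of $\|Q-I_{\mathcal T}Q\|_{L_p(D)}$ over regular triangulations of $D$ with at most $n$ vertices.

### 2.3 Kuhn triangulations

The *Kuhn triangulation* [11] of $\mathbb R^m$ with mesh $\rho$ is cut out by the hyperplanes $t_i\in\rho\mathbb Z$ and $t_i-t_j\in\rho\mathbb Z$. Within a grid cube, a simplex is specified by the order of the fractional parts of the $t_i/\rho$. Up to translation, scaling and permutation of coordinates, every simplex is
$$\Delta=\{1\ge t_1\ge\dots\ge t_m\ge0\},$$
with vertices $w_l=(1,\dots,1,0,\dots,0)$ having $l$ ones, $0\le l\le m$. For an integer $N$, the triangulation with mesh $1/N$ divides $\Delta$ regularly into $N^m$ simplices.

## 3 The Tilted Prism Construction

Split the list $w_0,\dots,w_m$ into $r+1$ consecutive runs, and let $A_0,\dots,A_r$ be the faces of $\Delta$ that they span. Fix integers $N,K\ge1$ and a bounded map $Y:\bigcup A_i\to\mathbb R^K$, called the *shift*. Subdivide the prism $\Delta\times\mathbb R^K$ as follows.

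1. Give each $A_i$ its Kuhn triangulation with mesh $1/N$.
2. Triangulate $\Delta$ by the joins $S=\operatorname{conv}(S_0\cup\dots\cup S_r)$, with $S_i$ a maximal simplex of $A_i$. Call this triangulation $\mathcal K$.
3. Let $\hat Y$ interpolate $Y$ on $\mathcal K$. For each maximal $S\in\mathcal K$ and each cube $G$ of the grid $N^{-2}\mathbb Z^K$, form the cell
$$\{(t,y):t\in S,\ y-\hat Y(t)\in G\}.$$

Each cell is an affine image of $S\times G$. All its vertices lie over the faces $A_i$, which is the source of the saving.

The shift is *adapted* to a quadratic form $Q$ on $\mathbb R^m\times\mathbb R^K$ if
$$Q\big(b-a,\,Y(b)-Y(a)\big)=\begin{cases}0&\text{for }a,b\text{ in different faces }A_i,\\ O(|b-a|^2)&\text{for }a,b\text{ in the same face.}\end{cases}\tag{2}$$

## 4 The Order of Approximation

The first theorem decides when the classical rate can be beaten.

**Theorem 1.** *Let $d\ge4$, $1\le p<\infty$ and $f\in C^2(D)$.*

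*(a) If the Hessian is definite at some point, then $cn^{-2/d}\le\sigma_n(f)_p\le Cn^{-2/d}$ for large $n$.*

*(b) If the Hessian is nowhere definite, then $\sigma_n(f)_p=o(n^{-2/d})$.*

*(c) If $f\in C^{2,\alpha}(D)$ and the Hessian is everywhere indefinite, then*
$$\sigma_n(f)_p=O\big(n^{-2/(d-\theta)}\big),\qquad\theta=\frac{\alpha}{5(2+\alpha)}.$$

The second shows that a large saddle index yields almost the full order of smoothness.

**Theorem 2.** *Let $d\ge4$, $1\le p<\infty$ and $f\in C^{2,\alpha}(D)$. Suppose the Hessian has saddle index at least $q\ge1$ everywhere, and put $r=\min\{q,\lfloor\sqrt d/2\rfloor\}$. Then*
$$\sigma_n(f)_p=O(n^{-s/d}),\qquad s=\frac{2+\alpha}{1+3\alpha\sqrt{p/r}}.$$

Since $d\ge2q$, we have $s\to2+\alpha$ as $q\to\infty$, uniformly in $d$. The formula improves on order two only when $r>36p$. Theorem 1(c) gives an improvement in the remaining cases.

The third theorem shows that the limit $2+\alpha$ is sharp and that a large index is needed to approach it.

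**Theorem 3.** *Let $0\le q\le d/2$, $\gamma>0$, and $Q^*(z)=z_1^2+\dots+z_{d-q}^2-z_{d-q+1}^2-\dots-z_d^2$. For $1\le p<\infty$ and large $n$,*
$$\sup_{\|f-Q^*\|_{C^{2,\alpha}}\le\gamma}\sigma_n(f)_p\ge cn^{-s_q/d},\qquad s_q=\frac{2+\alpha}{1+\alpha/(2q+2)}.$$
*Also, $\sigma_n(Q^*+\gamma|z|^4)_p\ge cn^{-4/d}$.*

For small $\gamma$, all functions in Theorem 3 have Hessians with the signature of $Q^*$.

*Proof of the theorems.* Theorem 1(a) follows from interpolation on a uniform grid and Proposition 4. Theorem 1(b) is Proposition 3(ii). For Theorem 1(c) and Theorem 2, compactness of $D$ makes the constants in Propositions 1 and 2 uniform over the forms $Q_z$. Apply Proposition 3(i) with $\beta=d-1/5$ and $\beta=6d\sqrt{p/r}$, respectively. Theorem 3 follows from Propositions 4 and 5, taking $h$ to be of the order of a small multiple of $n^{-s_q/((2+\alpha)d)}$. Lower bounds in $L_1(D)$ imply those in $L_p(D)$. $\square$

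The upper bounds are first proved for quadratic forms. Lemmas 1 and 2 give tilted prisms with few vertices on whose cells a form is nearly affine. The main difficulty is to fit these prisms into a cube, because cutting long cells creates vertices. Proposition 1 keeps the cut cells to a small fraction of the whole. Proposition 2 uses the fact that cutting by a few hyperplanes is still cheap, and discards the small region where many meet. Proposition 3 then passes to general functions by Taylor expansion.

### 4.1 Lemmas and Propositions

The first lemma supplies adapted shifts. Let $\Lambda(t)=\sum_l\lambda_lt_l^2$ with arbitrary real $\lambda_l$.

**Lemma 1.** *An adapted shift exists in each of the following cases.*

*(i) $K=2r$, $y=(u,v)\in\mathbb R^r\times\mathbb R^r$, and $Q=\Lambda(t)+u\cdot v$. The runs are arbitrary.*

*(ii) $K=r=1$, $y=v$, and $Q=\Lambda(t)+t_{k+1}v$. The runs are $w_0,\dots,w_k$ and $w_{k+1},\dots,w_m$.*

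*The size of $Y$ and the constant in (2) depend only on $m$ and $\max|\lambda_l|$.*

The second records the properties of the cells.

**Lemma 2.** *Suppose $Y$ is adapted to $Q$ and $\dim A_i\le\kappa$ for all $i$. With constants independent of $N$:*

*(i) every cell has bounded diameter, and $Q$ is $CN^{-2}$-flat on it;*

*(ii) a unit ball meets at most $CN^{m-r+2K}$ cells and contains at most $CN^{\kappa+2K}$ vertices;*

*(iii) the cells induce a regular subdivision of every full-dimensional polytope in the prism.*

The third limits what any choice of vertices can achieve.

**Lemma 3.** *Let $V\subset\mathbb R^d$ have $\nu$ points. The union of all $d$-simplices with vertices in $V$ on which $Q^*$ is $\epsilon$-flat has volume at most $C\nu^{q+1}\epsilon^{d/2}$.*

The first two propositions treat quadratic forms. Their constants depend only on $d$, $p$, an upper bound on $\|Q\|$, and a lower bound on the magnitudes of the $r$ most positive and $r$ most negative eigenvalues. In Proposition 1, $r=1$.

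**Proposition 1.** *If $d\ge4$ and $Q$ is indefinite, then for every $T\ge1$ there is $n\le CT^{d-1/5}$ with $E_n(Q)\le CT^{-2}$.*

**Proposition 2.** *If $Q$ has saddle index at least $r\ge1$ and $4r^2\le d$, then for every $T\ge1$ there is $n\le CT^{6d\sqrt{p/r}}$ with $E_n(Q)\le CT^{-2}$.*

The third transfers these estimates to general functions.

**Proposition 3.** *(i) Let $f\in C^{2,\alpha}(D)$. Suppose that for all $z\in D$ and $T\ge1$ there is $n\le CT^\beta$ with $E_n(Q_z)\le CT^{-2}$. Then*
$$\sigma_n(f)_p=O\big(n^{-(2+\alpha)/(d+\alpha\beta/2)}\big).$$
*(ii) If $d\ge4$, $f\in C^2(D)$ and no $Q_z$ is definite, then $\sigma_n(f)_p=o(n^{-2/d})$.*

The last two are lower bounds, valid for arbitrary values at the vertices.

**Proposition 4.** *If $f\in C^2(D)$ has a definite Hessian somewhere, then $\sigma_n(f)_1\ge cn^{-2/d}$. If $f=Q^*+\gamma|z|^4$, then $\sigma_n(f)_1\ge cn^{-4/d}$.*

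**Proposition 5.** *For each positive integer $1/h$ there is $f$ with $\|f-Q^*\|_{C^{2,\alpha}}\le\gamma$ such that every PL function $g$ with $\|f-g\|_1\le ch^{2+\alpha}$ has at least $ch^{-d(1+\alpha/(2q+2))}$ vertices.*

### 4.2 Proofs of Lemmas and Propositions

*Lemma 1.* Let $a\in A_i$ and $b\in A_j$ with $i<j$. For each coordinate $l$, either $a_l=0$ or $b_l=1$, so $a_lb_l=a_l$. Hence
$$\Lambda(b-a)=\phi(a)+\Lambda(b),\qquad\phi(a)=\Lambda(a)-2\sum_l\lambda_la_l.\tag{3}$$

In case (i), let $U_0=0$ and let $U_1,\dots,U_r$ be the standard basis of $\mathbb R^r$. For $a\in A_i$, define $V(a)\in\mathbb R^r$ by the $r$ independent equations
$$(U_j-U_i)\cdot V(a)=\begin{cases}\phi(a),&j>i,\\ \Lambda(a),&j<i.\end{cases}$$
Put $Y(a)=(U_i,V(a))$. For $a,b$ as in (3),
$$(U_j-U_i)\cdot\big(V(b)-V(a)\big)=-\Lambda(b)-\phi(a),$$
which cancels $\Lambda(b-a)$. Within one face $u$ is constant, so the left side of (2) equals $\Lambda(b-a)$.

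In case (ii), $t_{k+1}$ equals $0$ on $A_0$ and $1$ on $A_1$. Take $Y=\phi$ on $A_0$ and $Y=-\Lambda$ on $A_1$. The same calculation applies. $\square$

*Lemma 2.* (i) The diameters are bounded because $Y$ is. Translation changes $Q$ by an affine function, so we may assume that $G$ has a corner at the origin. By (2), $Q$ is $O(N^{-2})$ on every edge of the simplex $\{(t,\hat Y(t)):t\in S\}$. By (1), $Q(t,\hat Y(t))$ is within $CN^{-2}$ of an affine function of $t$ on $S$. Adding an element of $G$ to the second argument changes $Q$ by $O(N^{-2})$.

(ii) The triangulation $\mathcal K$ has $\prod_iN^{\dim A_i}=N^{m-r}$ maximal simplices and $O(N^\kappa)$ vertices. Over each of them, a bounded range of $y$ contributes $O(N^{2K})$ cells or vertices.

(iii) Let the convex function $\psi_i$ define the triangulation of $A_i$. For convex combinations of points $a_i\in A_i$, put
$$\psi\Big(\sum_i\mu_ia_i\Big)=\sum_i\mu_i\psi_i(a_i).$$
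This is a sum of convex, positively homogeneous functions of disjoint groups of barycentric coordinates of $\Delta$. It is therefore convex, and it defines $\mathcal K$. Let the convex function $\chi$ define the grid $N^{-2}\mathbb Z^K$, and set
$$\Psi(t,y)=M\psi(t)+\chi\big(y-\hat Y(t)\big).$$
On each $S\times\mathbb R^K$, the function $\Psi$ is convex and its maximal affine domains are the cells. On the given polytope the second term is Lipschitz. For large $M$, the normal derivative of $\Psi$ therefore also jumps strictly upward across each wall between two sets $S\times\mathbb R^K$. So $\Psi$ is convex on the polytope and defines the required subdivision. $\square$

*Lemma 3.* Write $Q^*(z)=z^THz$, so that $H^2=I$. Let $S$ be one of the simplices. Order its vertices $z_0,\dots,z_d$ as in Claim 4, with lengths $\ell_i$ and orthonormal vectors $e_i$.

A second difference shows that $|Q^*|\le8\epsilon$ on every edge of $S$. Polarization gives $|(z_i-z_0)^TH(z_j-z_0)|\le12\epsilon$. By Claim 4,
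$$|e_i^THe_j|\le\frac{C_1\epsilon}{\ell_i\ell_j},\qquad|(z-z_0)\cdot He_i|\le\frac{C_1\epsilon}{\ell_i}\quad(z\in S).$$

Choose $M$ with $C_1/M^2\le1/(4d)$, and let $k$ be the number of $\ell_i$ that are at least $M\sqrt\epsilon$. The matrix $(e_i^THe_j)_{i,j\le k}$ has norm at most $1/4$. Thus the span of $e_1,\dots,e_k$ meets trivially the $(d-q)$-dimensional subspace on which $Q^*(z)=|z|^2$. It follows that $k\le q$.

The Gram matrix of $e_1,\dots,e_k,He_1,\dots,He_k$ is within $1/4$ of the identity. Complete these vectors by an orthonormal basis $w_1',\dots,w'_{d-2k}$ of their orthogonal complement. Every $z\in S$ satisfies, for $i\le k$ and all $j$,
$$|(z-z_0)\cdot e_i|\le\ell_i,\qquad|(z-z_0)\cdot He_i|\le C_1\epsilon/\ell_i,\qquad|(z-z_0)\cdot w'_j|\le M\sqrt\epsilon.$$
These inequalities define a parallelepiped of volume at most $C\epsilon^{d/2}$, which can be chosen to depend only on $z_0,\dots,z_k$. There are at most $(q+1)\nu^{q+1}$ such lists. $\square$

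For the next two proofs, diagonalize $Q$ and pair $r$ positive eigenvalues with $r$ negative ones. A linear change of variables, bounded together with its inverse, gives
$$Q=\sum_{l=1}^{d-2r}\lambda_lx_l^2+u\cdot v,\qquad u,v\in\mathbb R^r.\tag{4}$$
The cube $D$ becomes a parallelepiped $B$. Scaling a tilted prism by $\rho$ multiplies the flatness bound by $\rho^2$. All cuts used to separate prisms will have one of boundedly many directions. Every polytope arising in those cuts thus has boundedly many vertices, as Claim 2 requires.

*Proposition 1.* Use (4) with $r=1$, and consider Kuhn triangulations in the $d-1$ variables $(x,u)$. Call a simplex of mesh $\rho$ *good* if the fractional part of $u/\rho$ lies between those of $x_1/\rho$ and $x_2/\rho$, and *bad* otherwise. This uses $d\ge4$.

On a good simplex, $u=t_{k+1}$ with $1\le k\le d-3$. Lemma 1(ii) applies, and both faces have dimension at most $d-3$. Take $N=\lceil\rho T\rceil$ in Lemma 2. Then $Q$ is $CT^{-2}$-flat on each cell. A ball of radius $\rho$ meets $O(N^d)$ cells but contains only $O(N^{d-1})$ vertices.

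Put $\rho_l=2^{-l}T^{-1/5}$ for $0\le l\le L=\lfloor\frac35\log_2T\rfloor$. Start with the simplices of mesh $\rho_0$ whose prisms meet $B$. Keep the good ones, refine the bad ones to the next mesh, and continue until mesh $\rho_L$.

Whether a simplex is good depends only on its projection to $(x_1,x_2,u)$, which is a Kuhn tetrahedron. A bad tetrahedron has exactly two good children among eight. By symmetry it suffices to check $0<u<x_1<x_2<1$.

- If no coordinate or every coordinate exceeds $1/2$, the order of fractional parts is unchanged. This gives two bad children.
- If only $x_2$ exceeds $1/2$, it can occupy three places in the new order. One is good.
- If only $u$ is below $1/2$, it can occupy three places. One is good.

The bad simplices remaining at the end therefore have total volume at most
$$C(3/4)^L\le C2^{-L/3}\le CT^{-1/5}.$$
Cut their prisms by the cubical grid of mesh $1/T\le\rho_L$. Inside $B$ this produces $O(T^{d-1/5})$ cells, each with boundedly many vertices, on which $Q$ is $CT^{-2}$-flat.

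Now intersect the good prisms of mesh $\rho$ with $B$. They have $O(\rho^{-d}N^{d-1})=O(T^{d-1}/\rho)$ original vertices in $B$. The boundary of $B$ meets $O(\rho^{1-d}N^d)=O(\rho T^d)$ of their cells, and each contributes boundedly many new vertices. Summing over the meshes gives
$$C\big(T^{d-1}/\rho_L+\rho_0T^d\big)\le CT^{d-1/5}.$$

Each prism, intersected with $B$, now carries a regular subdivision. Refine these to regular triangulations and combine them by Claim 2. There are $O(T^{d-1})$ prisms, so the vertex bound is preserved. $\square$

*Proposition 2.* We may assume that $T$ is large. Use (4), and set
$$J=\lceil\sqrt{pr}\,\rceil,\qquad\rho=T^{-2p/J},\qquad N=\lceil T\rceil.$$
Take the Kuhn triangulation of mesh $\rho$ in the $m=d-2r\ge r$ variables $x$. Split the vertices of each simplex into $r+1$ runs of nearly equal length, so that $\dim A_i\le m/(r+1)$. Apply Lemma 1(i) and Lemma 2. The cells have diameter $O(\rho)$, and $Q$ is $CT^{-2}$-flat on them. A ball of radius $\rho$ contains $O(N^b)$ vertices, where
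$$b=\frac m{r+1}+4r\le\frac{2d}r.$$

Among the cells meeting the interior of $B$, *retain* those that meet fewer than $J$ of the $2d$ facet hyperplanes of $B$. Since $\rho$ is small, no cell meets two opposite facet hyperplanes. A point of $B$ outside the retained cells is therefore within $C\rho$ of $J$ hyperplanes with independent normals. Such points have total volume
$$O(\rho^J)=O(T^{-2p}).$$

We count the vertices of the polytopes $Z\cap B$, with $Z$ retained. Such a vertex lies in the relative interior of a face $F$ of $Z$. It is the only common point of $\operatorname{aff}F$ and the facet hyperplanes through it. There are at most $J-1$ of those, so $\dim F\le J-1$. The vertex is thus determined by a set of facet hyperplanes and a list of at most $J$ vertices of $Z$.

There are $O(\rho^{-d}N^b)$ choices for the first vertex in the list and $O(N^b)$ for each of the others. The total is at most
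$$C\rho^{-d}N^{bJ}\le CT^{2d(p/J+J/r)}\le CT^{6d\sqrt{p/r}}.$$

In each prism intersected with $B$, apply Claim 1 to the retained cells. The interpolation error is $O(T^{-2})$ on those cells and $O(1)$ on the rest, whose total volume is $O(T^{-2p})$. So the $L_p$ error is $O(T^{-2})$. Combine the $O(\rho^{-m})$ triangulations by Claim 2. $\square$

*Proposition 3.* (i) Divide $D$ into cubes of side $h$. On a cube with center $z$, the function $f$ is an affine function plus $Q_z$ plus a remainder $O(h^{2+\alpha})$. Interpolation does not increase the maximum norm of the remainder.

Place in this cube a scaled copy of a triangulation for $Q_z$ with $T=h^{-\alpha/2}$. Its mean $L_p$ error for $f$ is at most $C(h^2T^{-2}+h^{2+\alpha})\le Ch^{2+\alpha}$. Claim 2 combines the copies into a triangulation with $O(h^{-d-\alpha\beta/2})$ vertices and error $O(h^{2+\alpha})$. Since $\sigma_n$ is nonincreasing, the estimate follows for all large $n$.

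(ii) If $Q$ is not definite, then
$$\liminf_{n\to\infty}n^{2/d}E_n(Q)=0.\tag{5}$$
For indefinite $Q$ this follows from Proposition 1. Otherwise $Q$ is singular. Cut $D$ by a grid of mesh $1/T$ in $d-1$ eigendirections, leaving a kernel direction uncut. This gives $O(T^{d-1})$ vertices and error $O(T^{-2})$, which again proves (5).

Fix $\eta>0$. By (5) and compactness, finitely many regular triangulations $\mathcal T_i$, with $n_i$ vertices, have the property that each $Q_z$ has interpolation error at most $\eta n_i^{-2/d}$ on one of them. Put $\nu=\max n_i$.

In each cube of side $h$, select the $\mathcal T_i$ for its center. Tile the cube by $k^d$ scaled copies, where $k=\lfloor(\nu/n_i)^{1/d}\rfloor$. The mean $L_p$ error for $f$ is at most $4\eta\nu^{-2/d}h^2+o(h^2)$, uniformly over the cubes. Since $n_i\ge2^d$, Claim 2 gives a triangulation of $D$ with at most $2\nu h^{-d}$ vertices. Letting $h\to0$ yields $\limsup n^{2/d}\sigma_n(f)_p\le8\eta$. $\square$

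*Proposition 4.* In the first case, choose a cube $D_0\subset D$ on which the Hessian is uniformly definite, and put $j=2$. In the second, put $D_0=D$ and $j=4$. Along any segment in $D_0$, the $j$th difference of $f$ with step $\tau$ has magnitude at least $c\tau^j$.

Let $g$ be affine on a convex body $Z\subset D_0$. Apply Claim 3 to the $j+1$ terms of the $j$th difference of $f-g$, with step $\operatorname{diam}Z/(2j)$. This gives
$$\int_Z|f-g|\ge c\,|Z|\,(\operatorname{diam}Z)^j.\tag{6}$$

Consider a triangulation with at most $n$ vertices, and put $\rho=c'n^{-1/d}$ with $c'$ small. At least half of $D_0$ is farther than $\rho$ from $\partial D_0$ and from every vertex. A simplex $S$ containing such a point has $\operatorname{diam}(S\cap D_0)\ge\rho$. Summing (6) over these sets $Z=S\cap D_0$ gives $\|f-g\|_1\ge c\rho^j$. $\square$

*Proposition 5.* Let $\varphi(z)=\sum_{i=1}^d3^i\cos z_i$ and
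$$f(z)=Q^*(z)+\gamma'h^{2+\alpha}\varphi(z/h).$$
For a small $\gamma'>0$, independent of $h$, we have $\|f-Q^*\|_{C^{2,\alpha}}\le\gamma$.

On any line, the terms of $\varphi$ with the highest frequency cannot cancel, because $3^i$ exceeds the sum of the smaller amplitudes. So $\varphi$ restricts to a bounded nonconstant analytic function, which is not a polynomial on any interval. By periodicity and compactness, its $L_1$ distance from quadratic polynomials on unit segments is bounded below.

Consequently, for every affine $g$, the mean of $|f-g|$ on any segment of length $h$ is at least $ch^{2+\alpha}$. By Claim 3, its mean on any simplex of diameter at least $2h$ is at least $c_1h^{2+\alpha}$, for some $c_1>0$.

Now let $g$ be PL with $\|f-g\|_1\le\frac12c_1h^{2+\alpha}$. The simplices with mean error less than $c_1h^{2+\alpha}$ cover at least half of $D$, and they have diameter less than $2h$. On each of them the quadratic polynomial $Q^*-g$ has mean absolute value $O(h^{2+\alpha})$. By equivalence of norms on a reference simplex, $Q^*$ is $Ch^{2+\alpha}$-flat there.

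At least a third of the grid cubes of side $h$ have a quarter or more of their volume covered by these simplices. If $\nu$ vertices lie within distance $2h$ of such a cube, Lemma 3 gives
$$h^d\le C\nu^{q+1}h^{(2+\alpha)d/2},$$
so $\nu\ge ch^{-\alpha d/(2q+2)}$. Each vertex is counted for boundedly many cubes, and summing completes the proof. $\square$

## 5 Example

The saving can be seen directly for $Q=x_1^2+x_2^2+uv$ on $\mathbb R^4$. For $0\le i,j\le N$ and $0\le k,l\le N^2$, take the vertices
$$a_{ik}=\Big(\frac iN,\,0,\,0,\,\frac{k+i^2}{N^2}\Big),\qquad b_{jl}=\Big(0,\,\frac jN,\,1,\,\frac{l-j^2}{N^2}\Big).$$
Then
$$Q(b_{jl}-a_{ik})=\frac{l-k}{N^2},$$
whatever the values of $i$ and $j$.

Form a cell from the eight vertices with first indices in $\{i,i+1\}$ for $a$ and in $\{j,j+1\}$ for $b$, and second indices in $\{k,k+1\}$. These $N^4$ cells fill a tilted prism of volume $1/6$. Any two vertices $z,z'$ of a cell satisfy $|Q(z-z')|\le N^{-2}$. By (1), the interpolation error is at most $N^{-2}/2$ on any triangulation of the cells without new vertices.

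There are only $n=2(N+1)(N^2+1)$ vertices. On this four-dimensional region the error is therefore $O(n^{-2/3})$, compared with $n^{-1/2}$ for a uniform grid.

## 6 Conclusion

For scalar functions in dimension at least four and finite $p$, the signs of the Hessian's eigenvalues govern the order of PL approximation per vertex. A single point of definiteness forces order two. For $C^3$ functions, indefiniteness everywhere raises the order, and a large saddle index brings it arbitrarily close to three.

The rates carry over to the invertible maps $(z,t)\mapsto(z,t+f(z))$ on $D\times[0,1]$. Replacing $f$ by $g$ gives a PL homeomorphism onto its image with $2n$ vertices, and its inverse simply subtracts $g$.

The theorems concern best approximation and do not assert that `minvar` finds these triangulations. The gain is in continuous parameters only: a simplex on which $Q^*$ is $\epsilon$-flat still has volume $O(\epsilon^{d/2})$. The gluing step also creates very thin simplices, which is why we require $p<\infty$.

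Several questions remain open. We have not decided whether an improvement is possible for nondegenerate saddles in dimension three, or proved the upper bounds in the maximum norm. For fixed $q$ there is a gap between Theorems 2 and 3. For infinitely smooth functions of large saddle index, the worst-case order lies between $3-o(1)$ and $4$.

## A Geometric Properties of Subdivisions and Simplices

### A.1 Pruning and gluing

The first claim removes unwanted vertices without disturbing selected cells.

**Claim 1.** *Select some cells of a regular subdivision of a polytope $P$. There is a regular triangulation of $P$ that refines each selected cell and uses only vertices of $P$ and of the selected cells.*

*Proof.* Let $\psi$ define the subdivision, and let $\psi'$ be the lower convex envelope of its values at the listed vertices. Then $\psi'\ge\psi$, with equality on each selected cell. Outside such a cell, $\psi$ strictly exceeds the affine function that it equals on the cell, and hence so does $\psi'$. The selected cells are therefore cells of $\psi'$. Refine its subdivision to a regular triangulation. $\square$

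The second combines triangulations that need not match along their boundaries.

**Claim 2.** *Divide a polytope $P$ into $P_1,\dots,P_k$ by repeatedly cutting one piece with a hyperplane. Suppose every piece that is cut has at most $c_0$ vertices. Let $\mathcal T_i$ be a regular triangulation of $P_i$ with $n_i$ vertices. For continuous $f$, $p<\infty$ and $\delta>0$, there is a regular triangulation $\mathcal T$ of $P$ with at most $\sum n_i+c_0k$ vertices and*
$$\|f-I_{\mathcal T}f\|_{L_p(P)}^p\le\sum_i\|f-I_{\mathcal T_i}f\|_{L_p(P_i)}^p+\delta.$$

*Proof.* By induction it suffices to treat one cut $\{\ell=0\}$, adding only the vertices of $P$. Say $\ell\ge0$ on $P_1$. Shrink each $\mathcal T_i$ slightly about an interior point of $P_i$, and let $\psi_i$ define the shrunken triangulation. Give its vertices the heights $|\ell|+\tau\psi_i$, with $\tau>0$ small. Then give the vertices of $P$ very large heights.

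For a maximal simplex $S$ of the first shrunken triangulation, extend $\ell+\tau\psi_1|_S$ affinely. This function matches the heights at the vertices of $S$. It is strictly below the heights at the other vertices of that triangulation, by the choice of $\psi_1$. It is strictly below those of the second, because $\ell<0$ there and $\tau$ is small. It is also below the heights at the vertices of $P$.

So $S$ is a cell of the lower envelope, and the same holds on the other side. Refine the resulting subdivision to a regular triangulation. As the shrinking factors tend to one, the errors on the shrunken simplices tend to the original errors. The remaining volume tends to zero, and the error there is at most $2\max|f|$. $\square$

### A.2 Long directions in convex sets

**Claim 3.** *Let $Z\subset\mathbb R^d$ be a convex body of diameter $L$. There are a unit vector $e$ and a set $Z'$ of volume $2^{-d}|Z|$ such that $Z'+te\subset Z$ for $0\le t\le L/2$. Consequently, for integrable $F$ and these $t$, the mean of $|F(\cdot+te)|$ on $Z'$ is at most $2^d$ times the mean of $|F|$ on $Z$.*

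*Proof.* Let $z_0$ and $z_0+Le$ realize the diameter, and put $Z'=(z_0+Z)/2$. Then $Z'+te=((z_0+2te)+Z)/2\subset Z$ by convexity. $\square$

**Claim 4.** *Order the vertices of a $d$-simplex $S$ so that each $z_i$, $i\ge1$, is farthest from $\operatorname{aff}(z_0,\dots,z_{i-1})$. Let $\ell_i$ be that distance, and let $e_1,\dots,e_d$ be the Gram–Schmidt basis of the vectors $z_i-z_0$. Then $\ell_1\ge\dots\ge\ell_d$, and every $z\in S$ satisfies*
$$|(z-z_0)\cdot e_i|\le\operatorname{dist}\big(z,\operatorname{aff}(z_0,\dots,z_{i-1})\big)\le\ell_i.$$
*Moreover, $\ell_ie_i$ is a linear combination of the $z_j-z_0$ with coefficients bounded in terms of $d$.*

*Proof.* The inequalities follow from the ordering and the convexity of distance to an affine subspace. In the basis $\ell_ie_i$, the vectors $z_j-z_0$ form a triangular matrix with unit diagonal and entries at most one in magnitude. Its inverse has entries bounded by $2^d$. $\square$
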